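\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\WW{\mathcal{W}}
\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}
\def\Wb{\bar{\mathcal{W}}}
\def\Xb{\bar{\mathcal{X}}}
\def\Ub{\bar{\mathcal{U}}}
\def\QQ{\mathcal{Q}}
\def\EE{\mathcal{E}}
\def\RR{\mathcal{R}}
\def\DD{\mathcal{D}}
\def\ZZ{\mathcal{Z}}
\def\SSS{\mathcal{S}}
\def\LL{\mathcal{L}}
\def\PP{\mathcal{P}}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{How Much Can a Variable Horizon Gain\\ in Robust Interception?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the accuracy with which a constrained linear system can intercept a moving target under bounded disturbances. The bounds hold for every causal controller and every rule for choosing the final time online. Suppose that some controller guarantees a final distance $\rho$ in a maneuver lasting at least $N$ steps. Then a tube of fixed length $N$, starting from zero error and contained in the symmetrized constraint sets, guarantees the same distance against the symmetrized disturbance set reduced by a factor $\Gamma$. One can always take $\Gamma=O(N^2)$. If some linear feedback without poles outside the unit disc keeps the response to a single disturbance within those sets, as is the case in tube-based MPC, one can take $\Gamma=O(n^6N)$, where $n$ is the state dimension. The linear growth in $N$ is optimal, already for the double integrator. For two or more identical axes with symmetric data, the factor drops to $O(\log N)$ for fixed $n$, provided that only the input is constrained, the target is trackable, and no mode grows exponentially or turns by more than half a cycle in $N$ steps.
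\end{abstract}

\section{Introduction}
In Variable-Horizon Model Predictive Control (VH-MPC), the duration of a maneuver is a decision variable which is revised as disturbances are observed. This suits tasks that end when a target is reached, such as docking and landing. The main figure of merit in such tasks is the final distance to the target that can be guaranteed.

Robust VH-MPC originates in \cite{richards}, where constraint tightening \cite{chisci} is used to reach a given set in finite time. The choice of the tightening policy is optimized in \cite{shekhar}. Quartullo, Bianchini, Garulli and Giannitrapani \cite{atcs} adapt the terminal set online in order to reduce the final distance, and report large improvements in simulation. Their guarantee depends on the tube gain and on an index which is known only at the end of the maneuver. The approach has been extended to output feedback \cite{atcsof} and to rendezvous with rotating targets \cite{atcsjgcd}. Other recent tube designs with a changing horizon are given in \cite{schitz,iskender}. These works certify particular algorithms, and leave open how close to the target any algorithm can get.

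When the final time is fixed, this question leads to a convex minimax reachability problem \cite{bertsekas}. Impossibility results can then be obtained from support functions, as is done for invariance in \cite{trodden}. When the final time is free, convexity is lost. Different disturbance sequences may be handled at different times, so that interception can be guaranteed although no single final time works (see, e.g., \cite{wetzlinger}). A lower bound must therefore exhibit one disturbance sequence which defeats all final times at once, against a controller that can wait arbitrarily long and whose decisions need not be continuous.

Two classical results are close in spirit. The evasion theorem of Pontryagin and Mishchenko \cite{pontryagin} shows, in continuous time, that an evader with superior maneuverability in a two-dimensional projection avoids exact capture forever. It does not compare the resulting distance with the fixed-time optimum. Ball's plank theorem \cite{ball} produces a point of a symmetric convex body that avoids finitely many given slabs. Here, however, there is one slab for each of infinitely many times, and the controller places the slabs adaptively.

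In this paper, the advantage of a free final time is measured by the factor $\Gamma$ by which the disturbance set must shrink before a fixed-length tube matches the accuracy of the variable-horizon controller. For maneuvers lasting at least $N$ steps and a fixed state dimension, the following results are obtained.
\begin{itemize}
\item The worst-case factor is of order exactly $N$, under a condition on a linear gain which is weaker than feasibility of the tube in \cite{atcs} over $N$ steps (Theorems~\ref{thm:main} and~\ref{thm:sharp}). Without this condition the factor is at most quadratic in $N$.
\item For non-oscillatory systems with no exponentially unstable mode and a trackable target, the advantage is confined to one direction of the state space at each time scale (Theorem~\ref{thm:line}). With input constraints only and at least two identical, symmetric axes, the factor is at most logarithmic (Corollary~\ref{cor:axes}).
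\end{itemize}
The upper bounds do not depend on how long the controller is prepared to wait. To the best of our knowledge, no such comparison was previously available. The proofs borrow an inductive counting technique related to the Lov\'asz local lemma \cite{rosenfeld}, an inequality of Hal\'asz and K\'os for exponential sums \cite{turan,kos}, and the superposition of partial tubes used in \cite{rakovic}.

Section~\ref{sec:PF} defines the class of controllers and the fixed-time benchmark. The upper bounds on $\Gamma$ are proven in Section~\ref{sec:limits}. Section~\ref{sec:examples} treats the double integrator, which gives the matching lower bound, and Section~\ref{sec:conclusions} lists open questions.

\subsection*{Notation}
Minkowski sums are written with $\oplus$ or $\sum$. A set $\mathcal{A}$ is symmetric if $\mathcal{A}=-\mathcal{A}$. Its half-difference set is $\{(a-a')/2: a,a'\in\mathcal{A}\}$. The gauge of a symmetric convex neighborhood $\mathcal{A}$ of the origin is the seminorm $z\mapsto\inf\{\gamma>0:z\in\gamma\mathcal{A}\}$.

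\section{Problem Formulation}\label{sec:PF}
As in \cite{atcs}, the plant and its constraints are
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\XX(k),\quad u(k)\in\UU(k),
\end{equation}
with $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}^m$ and $w(k)\in\WW$. All sets are nonempty and convex, and $\WW$ is compact. The initial state, a target trajectory $r(k)$ and a norm $\|\cdot\|$ are given.

A \emph{controller} is any rule which, knowing $x(0),\ldots,x(k)$, either ends the maneuver at time $k$ or selects $u(k)$. Let $T$ be the resulting completion time. Given an integer $N\geq1$ and $\rho>0$, the controller is an \emph{$(N,\rho)$-interceptor} if, for every disturbance sequence, the constraints hold for $k<T$ and
\begin{equation}\label{eq:interceptor}
N\leq T<\infty,\qquad x(T)-r(T)\in\QQ=\{z:\|z\|\leq\rho\}.
\end{equation}
No deadline is imposed. The condition $T\geq N$ holds automatically if the target is out of reach before time $N$.

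The fixed-time benchmark is stated for the deviation from a nominal trajectory, as is usual in tube-based MPC. Let $\Wb$ be the half-difference set of $\WW$. Let $\Xb$ and $\Ub$ be any symmetric convex sets, possibly unbounded, which contain the half-difference sets of all $\XX(k)$ and of all $\UU(k)$, respectively. For constant symmetric data one can take $\Wb=\WW$, $\Xb=\XX$ and $\Ub=\UU$. A finite trajectory of the error system
\begin{equation}\label{eq:err}
e(t+1)=Ae(t)+Bv(t)+d(t)
\end{equation}
is \emph{admissible} if $e(t)\in\Xb$ and $v(t)\in\Ub$ at all times before the last one. Half the difference of two runs of an interceptor that stop at the same time is an admissible trajectory ending in $\QQ$.

For $\Gamma>0$, consider the policies in which $v(t)$ is a function of $d(0),\ldots,d(t-1)$, and which produce admissible $N$-step trajectories from $e(0)=0$ for all $d(t)\in\Wb/\Gamma$. Define
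\begin{equation}\label{eq:rhoN}
\rho_N(\Wb/\Gamma)=\inf_{\text{policies}}\ \sup_{d}\ \|e(N)\|,
\end{equation}
with $\inf\emptyset=\infty$. This is the smallest terminal radius of a tube of length $N$. It limits every controller which commits to its final time in advance.

\begin{prop}\label{prop:fixed}
If an $(N,\rho)$-interceptor always determines $T$ by time $T-N$, then $\rho_N(\Wb)\leq\rho$.
\end{prop}
\begin{proof}
Fix a run up to time $T-N$. Write each $d\in\Wb$ as $(w^+(d)-w^-(d))/2$, with $w^\pm(d)\in\WW$. Continue two copies of the run, driven by $w^+(d(t))$ and $w^-(d(t))$. Both stop at $T$, and half their difference defines the required policy.
\end{proof}

For a general interceptor the two copies stop at different times, and the conclusion is false. The problem is to find the smallest $\Gamma$ for which the existence of an $(N,\rho)$-interceptor implies
\begin{equation}\label{eq:goal}
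\rho_N(\Wb/\Gamma)\leq\rho .
\end{equation}

\section{Limits of Variable-Horizon Control}\label{sec:limits}
Two families of symmetric convex sets are defined through the admissible $j$-step trajectories of \eqref{eq:err} with $d=0$. The set $\EE_j$ consists of the initial states of those that end in $\QQ$. The set $\RR_j$ consists of the final states of those that start at the origin. The sets $\RR_j$ increase with $j$, because a trajectory can wait at the origin. Let
\[
\DD_j=\QQ\oplus\RR_j,
\]
and denote its gauge by $|\cdot|_j$.

\begin{assum}\label{assum:K}
There is a gain $K$ such that $A_K=A+BK$ has spectral radius at most one, and $A_K^i\Wb\subseteq\Xb$, $KA_K^i\Wb\subseteq\Ub$ for $0\leq i\leq N-2$.
\end{assum}

Assumption~\ref{assum:K} holds whenever the initial problem of \cite{atcs} has a feasible solution of length at least $N$. Indeed, the tightened sets are then nonempty, so that translates of $A_K^i\WW$ and $KA_K^i\WW$ lie in $\XX(i+1)$ and $\UU(i+1)$. It also holds with $K=0$ if $\Xb=\mathbb{R}^n$ and $A$ has spectral radius at most one.

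The main result follows. The target trajectory is arbitrary.

\begin{thm}\label{thm:main}
Suppose that an $(N,\rho)$-interceptor exists. Then:
\begin{enumerate}
\item[(i)] $\Wb\subseteq3(j+1)\EE_j$ for $0\leq j<N$, and \eqref{eq:goal} holds with $\Gamma=3N(N+1)/2$;
\item[(ii)] under Assumption~\ref{assum:K}, $\Wb\subseteq1202\,n^6\EE_j$ for $0\leq j<N$, and \eqref{eq:goal} holds with $\Gamma=1202\,n^6N$.
\end{enumerate}
\end{thm}

The idea is to find two runs which stop at the same time and whose disturbances differ in a prescribed way. For this purpose, the interceptor is driven by a \emph{test signal}. This is built from independent random variables, each uniform on the grid of $q$ equally spaced points from $-1$ to $1$. Each variable has a start time $t\geq0$, finitely many variables start at each time, and $w(t)\in\WW$ is a function of those starting no later than $t$. The event $T\leq k$ depends only on the finitely many variables starting before $k$, so no measurability issue arises. Since every run stops, K\"onig's lemma shows that $T$ is bounded over the realizations of the test signal.

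\begin{lem}\label{lem:count}
Let $h\geq1$ be an integer.
\begin{enumerate}
\item[(i)] For every bounded integer-valued random variable $\tau\geq h$, there is $k\geq h$ such that $\Pr(\tau=k)>\Pr(\tau>k-h)/(3h)$.
\item[(ii)] Let $h\leq N$, and drive an $(N,\rho)$-interceptor by a test signal with $q=3h$. For each $k\geq h$, select one variable with start time at least $k-h$. Then, for some $k$, there are two realizations with $T=k$ which differ only in the variable selected for $k$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Suppose the contrary. Let $\sigma_k=\Pr(\tau>k)$ and $\beta=h/(h+1)$, so that $\beta^{-h}<3$. We show by induction that $\sigma_k\geq\beta\sigma_{k-1}$ for all $k\geq1$. For $k<h$ both probabilities equal one. For $k\geq h$, the induction hypothesis gives
\[
\sigma_{k-1}-\sigma_k\leq\frac{\sigma_{k-h}}{3h}\leq\frac{\beta^{-(h-1)}\sigma_{k-1}}{3h}\leq\frac{\beta\sigma_{k-1}}{h}=(1-\beta)\sigma_{k-1}.
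\]
Hence $\sigma_k>0$ for all $k$, which contradicts boundedness.

(ii) Suppose the contrary, and condition on all variables except the one selected for $k$. This determines whether $T>k-h$, and at most one of the $q$ values of the remaining variable gives $T=k$. Thus $\Pr(T=k)\leq\Pr(T>k-h)/(3h)$ for all $k\geq h$, contrary to (i).
\end{proof}

The next lemma is the standard construction of an Auerbach basis.

\begin{lem}\label{lem:basis}
Every compact set $\PP\subset\mathbb{R}^n$ containing the origin has elements $p_1,\ldots,p_n$ such that $\PP\subseteq\sum_{a=1}^n[-1,1]p_a$.
\end{lem}
\begin{proof}
Choose in $\PP$ a basis of its span with maximal volume, and complete the list with zeros. By Cramer's rule, the coordinates of any point of $\PP$ in this basis lie in $[-1,1]$.
\end{proof}

The last lemma is a discrete form of an inequality of K\'os \cite{kos}. It rests on the following result of Hal\'asz \cite[Lemma 10.8]{turan}, also discussed in \cite{erdelyi}: for each integer $M\geq1$ there is a polynomial $H$ of degree at most $M$ with $H(0)=1$, $H(1)=0$ and $|H(\zeta)|\leq\exp(2/M)$ for $|\zeta|\leq1$.

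\begin{lem}\label{lem:turan}
Let $F\in\mathbb{R}^{n\times n}$ have spectral radius at most one, and let $c_i=g^\top F^iw$ with $g,w\in\mathbb{R}^n$. If $h\geq64n^2$, then $c_h^2\leq(5n^2/h)\sum_{i=0}^{h-1}c_i^2$.
\end{lem}
\begin{proof}
Take $M=\lfloor h/n\rfloor$, so that $4n/M\leq1/16$ and $M\geq63h/(64n)$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $F$ and set
\[
P(\zeta)=\prod_{a=1}^nH(\lambda_a\zeta)=1+\sum_{i=1}^h\pi_i\zeta^i .
\]
The polynomial $z^MH(\lambda_a/z)$ vanishes at $\lambda_a$, also when $\lambda_a=0$. Hence $z^hP(1/z)$ is a multiple of the characteristic polynomial of $F$, and $c_h=-\sum_{i=1}^h\pi_ic_{h-i}$. Parseval's identity gives $\sum_{i=1}^h|\pi_i|^2\leq\exp(4n/M)-1\leq5n^2/h$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that inclusions $\Wb\subseteq\gamma_j\EE_j$, $0\leq j<N$, imply \eqref{eq:goal} with $\Gamma=\sum_j\gamma_j$. The disturbance $d(t)$ becomes known at time $t+1$, when $j=N-1-t$ steps remain, and it belongs to $(\gamma_j/\Gamma)\EE_j$. Associate with it an undisturbed trajectory starting from $d(t)$, equal to $\gamma_j/\Gamma$ times an admissible one that ends in $\QQ$. Apply the sum of the inputs of these trajectories. This policy is causal. Since the weights $\gamma_j/\Gamma$ add up to one, the resulting trajectory is admissible and ends in $\QQ$.

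It remains to prove the inclusions. Fix $j<N$ and $\bar w\in\Wb$, and choose $w^0$ such that $w^0+[-1,1]\bar w\subseteq\WW$.

(i) Use the test signal $w(t)=w^0+\xi_t\bar w$. Apply Lemma~\ref{lem:count}(ii) with $h=j+1$, selecting $\xi_{k-j-1}$ for time $k$. Half the difference of the two runs equals $\delta\bar w$ at time $k-j$, with $|\delta|\geq1/(q-1)>1/(3h)$. From then on it is undisturbed and admissible, and it lies in $\QQ$ at time $k$. Hence $\delta\bar w\in\EE_j$, which proves the inclusion.

(ii) Let $\mu=\max_{0\leq i\leq j}|A_K^i\bar w|_j$, and let the maximum be attained at $i=h$. Steps 1--3 prove that
\begin{equation}\label{eq:mu}
\mu\leq1200\,n^6 .
\end{equation}

\emph{Step 1: comparison with the linear feedback.} Consider an admissible trajectory on $[t_0,k]$, with $k-t_0\leq h+1$, $e(t_0)=0$, $v(t_0)=0$ and $e(k)\in\QQ$. Suppose that it is driven by $d(t)=\theta_t\bar w$, where $\sum_t|\theta_t|\leq1$. Let $\hat e$ be the response to the same disturbance under $\hat v=K\hat e$, with $\hat e(t_0)=0$. This response is admissible by Assumption~\ref{assum:K} and convexity. The trajectory $(\hat e-e)/2$ is admissible, undisturbed and zero at time $t_0+1$, so it ends in $\RR_j$. Therefore $\hat e(k)\in\QQ\oplus2\RR_j$, and
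\begin{equation}\label{eq:transfer}
\Bigl|\sum_t\theta_tA_K^{k-1-t}\bar w\Bigr|_j\leq2 .
\end{equation}
By item (i), this applies to the single impulse $\bar w/(3(h+1))$ acting at time $k-h-1$, and gives $\mu\leq6(h+1)$. This proves \eqref{eq:mu} if $h<64n^2$. Assume from now on that $h\geq64n^2$ and $\mu>0$.

\emph{Step 2: a few waveforms serve all final times.} By the Hahn--Banach theorem there is $g$ with $|g^\top z|\leq|z|_j$ for all $z$ and $g^\top A_K^h\bar w=\mu$. The numbers $c_i=g^\top A_K^i\bar w$ satisfy $|c_i|\leq\mu$ for $i\leq h$. Hence Lemma~\ref{lem:turan} gives
\begin{equation}\label{eq:mass}
\sum_{i=0}^{h-1}|c_i|\geq\frac1\mu\sum_{i=0}^{h-1}c_i^2\geq\frac{\mu h}{5n^2}.
\end{equation}
Divide time into blocks $[b\ell,(b+1)\ell)$, $b\geq0$, with $\ell=\lceil h/(20n^2)\rceil$. Apply Lemma~\ref{lem:basis} to $\PP=\sum_{i=0}^{\ell-1}[-1,1]A_K^i\bar w$, and write the resulting vectors as
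\[
p_a=\sum_{t=0}^{\ell-1}f_a(t)A_K^{\ell-1-t}\bar w,\qquad |f_a(t)|\leq1 .
\]

Fix $k\geq h$, and give each time $t\in[k-h,k)$ the weight $|c_{k-1-t}|$. At most $2(\ell-1)\leq h/(10n^2)$ of these times belong to blocks not contained in $[k-h,k)$. By \eqref{eq:mass}, the blocks contained in this window have total weight at least $\mu h/(10n^2)$. There are at most $h/\ell$ of them, so some block $b$ has weight at least $\mu\ell/(10n^2)$. With $s=k-(b+1)\ell$, this weight equals $\max_{p\in\PP}g^\top A_K^sp$, which is at most $\sum_a|g^\top A_K^sp_a|$. Thus there is an index $a$ with
\begin{equation}\label{eq:big}
|g^\top A_K^sp_a|\geq\frac{\mu\ell}{10n^3}\geq\frac{\mu h}{200n^5}.
\end{equation}
This assigns a pair $(b,a)$, with $b\ell\geq k-h$, to every $k\geq h$.

\emph{Step 3: two runs that stop together.} Use the test signal
\[
w(b\ell+t)=w^0+\frac1n\sum_{a=1}^n\xi_{b,a}f_a(t)\bar w,\qquad0\leq t<\ell,
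\]
where $\xi_{b,a}$ starts at time $b\ell$ and $q=3h$. For each $k$, select the variable given by Step~2. Lemma~\ref{lem:count}(ii) yields a time $k$ and two runs which stop at $k$ and differ only in that variable. Half their difference has zero state and input at time $b\ell$. Its disturbance is $\delta f_a(t)\bar w/n$ on block $b$ and zero elsewhere, with $|\delta|\geq1/(3h)$. Multiplying this trajectory by $1/(3h\delta)$ keeps it admissible and keeps its final state in $\QQ$. The scaled trajectory has $\sum_t|\theta_t|\leq\ell/(3hn)\leq1$, so \eqref{eq:transfer} gives $|A_K^sp_a|_j\leq6hn$. Together with \eqref{eq:big}, this proves \eqref{eq:mu}.

\emph{Step 4: conclusion.} Let $\gamma=1200n^6+1$. By \eqref{eq:mu}, $A_K^j\bar w=\gamma(z'+z'')$ with $z'\in\QQ$ and $z''\in\RR_j$. Take the $j$-step trajectory from $\bar w$ under the gain $K$, and subtract $\gamma$ times an admissible trajectory from the origin to $z''$. The result starts at $\bar w$, ends at $\gamma z'$, and becomes admissible after division by $\gamma+1$. Hence $\bar w\in(\gamma+1)\EE_j\subseteq1202\,n^6\EE_j$.
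\end{proof}

\begin{rem}
The factor in the inclusions of item (ii) does not depend on $j$ or $N$. Thus, up to a factor depending only on $n$, an interceptor requires enough authority to correct each single disturbance at a prescribed time. A free final time can only prevent the effects of successive disturbances from adding up. For polyhedral data, each inclusion can be tested by one linear program per vertex of $\Wb$, and a violation certifies that no $(N,\rho)$-interceptor exists.
\end{rem}

\subsection{Non-Oscillatory Systems}
More can be said when the free motion relative to the target cannot wind around. The following assumption is used in this subsection.

\begin{assum}\label{assum:slow}
One takes $\Xb=\mathbb{R}^n$. The eigenvalues of $A$ satisfy $0<|\lambda|\leq1$ and $|\arg\lambda|\leq\pi/N$. The target is trackable, i.e., $r(k+1)=Ar(k)+Bu_r(k)$ with $u_r(k)\in\UU(k)$ for all $k$.
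\end{assum}

The choice of $\Xb$ removes state constraints from the benchmark, and gives $\RR_j=\sum_{i=0}^{j-1}A^iB\Ub$. The spectral condition holds for integrator chains and every $N$. For the orbital model in \cite{atcs}, it holds when $N$ steps span at most half an orbit. Let
\[
\SSS(j)=\sum_{i=0}^{j-1}A^i\Wb,\qquad\ZZ_j=A^j\SSS(j).
\]
The set $\ZZ_j$ is the terminal effect of $j$ consecutive disturbances which are followed by $j$ further steps. Such an effect can be corrected in those steps exactly when it lies in $\DD_j$. The next result shows that an interceptor can escape this requirement in one direction only.

\begin{thm}\label{thm:line}
There is a constant $\kappa$, depending only on $n$, with the following property. If Assumption~\ref{assum:slow} holds and an $(N,\rho)$-interceptor exists, then for each $j$ with $2n\leq j\leq N$ there is a subspace $\LL_j$ of dimension at most one such that
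\[
\ZZ_j\subseteq\kappa\DD_j\oplus\LL_j .
\]
\end{thm}
\begin{proof}
Set $\ell_0=\lfloor j/(2n)\rfloor$ and $\ell=n\ell_0$, so that $2\ell\leq j<4\ell$. The constants $C_0$ and $C_1$ below depend only on $n$.

\emph{Step 1: counting zeros.} Let $V$ be the space of real functions of the form $\sum_\lambda P_\lambda(t)\exp(t\log\lambda)$. Here $\lambda$ ranges over the roots of $(z-1)\det(zI-A)$, the logarithm is the principal one, and $P_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$. This space has dimension $n+1$ and contains the constants. Every coordinate of a solution of $y(k+1)=Ay(k)+w$, with $w$ constant, is a sampled member of $V$. Let $V_2\supseteq V$ be the span of all products of two members of $V$.

A nonzero member of $V_2$ has fewer than $(n+1)^2$ zeros in any interval of length less than $N/2$. This follows by P\'olya's factorization argument \cite{polya}. The space $V_2$ is invariant under differentiation. Hence it is annihilated by a real differential operator with constant coefficients, of order at most $(n+1)^2$, whose roots $\sigma\pm\mathrm{i}\omega$ satisfy $|\omega|\leq2\pi/N$. Each irreducible quadratic factor has the solution $\exp(\sigma t)\cos\omega(t-t_0)$, which is positive on the interval if $t_0$ is its midpoint. The operator therefore splits there into real factors of the form $d/dt-\phi(t)$. By Rolle's theorem, each factor lowers the number of zeros by at most one. The last nonzero function obtained by applying the factors in turn solves a homogeneous first-order equation, and so has no zeros. This proves the bound.

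\emph{Step 2: pulses that generate $\ZZ_j$.} Let $\PP$ be the set of vectors $\sum_{t\in I}A^{\ell-1-t}\bar w$, where $\bar w\in\Wb$ and $I$ is an interval of $\{0,\ldots,\ell-1\}$. Let $p_1,\ldots,p_n$ be given by Lemma~\ref{lem:basis} for $\PP$, with corresponding $\bar w_a$ and $I_a$. Let $d_1,\ldots,d_n$ be given by the same lemma for $\Wb$.

For any $g$, the sequence $g^\top A^id_a$, $0\leq i<\ell$, splits by Step~1 into at most $(n+1)^2$ intervals on which it does not change sign. Hence
\[
\max_{z\in\SSS(\ell)}g^\top z\leq\sum_{a=1}^n\sum_{i=0}^{\ell-1}|g^\top A^id_a|\leq n(n+1)^2\max_{p\in\PP}|g^\top p| .
\]
It follows that $\SSS(\ell)\subseteq n(n+1)^2\sum_a[-1,1]p_a$.

By the Cayley--Hamilton theorem for $A^{\ell_0}$, each $A^{i\ell_0}$ with $i<8n$ is a real linear combination of $I,A^{\ell_0},\ldots,A^{(n-1)\ell_0}$. The coefficients are fixed polynomials in the eigenvalues of $A^{\ell_0}$. These lie in the unit disc, so the coefficients are bounded in terms of $n$. Therefore
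\[
\SSS(2j)\subseteq\sum_{i=0}^{8n-1}A^{i\ell_0}\SSS(\ell_0)\subseteq C_0\SSS(\ell).
\]
Since $\ZZ_j\subseteq A^s\SSS(2j)$ for $0\leq s\leq j$, we obtain
\begin{equation}\label{eq:generate}
\ZZ_j\subseteq C_1\sum_{a=1}^n[-1,1]A^sp_a,\qquad0\leq s<\ell .
\end{equation}

\emph{Step 3: two large directions.} Set $q=24n^2(n+1)^2(2n+1)$ and $\kappa_0=6n^2C_1q$. Let $z_1$ maximize $|\cdot|_j$ on $\ZZ_j$, and let $\LL_j=\mathbb{R}z_1$. It suffices to show that every point of $\ZZ_j$ is within $\kappa_0$ of $\LL_j$ in this seminorm, since one can then take $\kappa=\kappa_0+1$.

Suppose that $z_2\in\ZZ_j$ is at a larger distance, so that $|z_1|_j\geq|z_2|_j>\kappa_0$. The Hahn--Banach theorem gives $G\in\mathbb{R}^{2\times n}$ such that $\|Gz\|_\infty\leq|z|_j$ for all $z$, $Gz_1=(|z_1|_j,0)$, and the second entry of $Gz_2$ exceeds $\kappa_0$. The first entry of $Gz_2$ is at most $|z_1|_j$ in modulus. Thus $(\kappa_0,0)\in G\ZZ_j$ and $(0,\kappa_0)\in2G\ZZ_j$, whence $[-\kappa_0,\kappa_0]^2\subseteq3G\ZZ_j$.

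Define $\Phi_{aa'}(s)=[\,GA^sp_a\ \ GA^sp_{a'}\,]$. For each $s$ with $0\leq s<\ell$, choose one pair $(a,a')$ maximizing $|\det\Phi_{aa'}(s)|$, and call it the leading pair at $s$. Its determinant is nonzero by \eqref{eq:generate}. By Cramer's rule, all the vectors $GA^sp_i$ lie in $\Phi_{aa'}(s)[-1,1]^2$. Hence \eqref{eq:generate} gives, for the leading pair,
\begin{equation}\label{eq:inverse}
\|\Phi_{aa'}(s)^{-1}\|_\infty\leq3nC_1/\kappa_0=1/(2nq).
\end{equation}

\emph{Step 4: few grid points can be intercepted.} Choose $w_a^0$ with $w_a^0+[-1,1]\bar w_a\subseteq\WW$. On the grid of $q$ points, use the test signal
\[
w(b\ell+t)=\frac1n\sum_{a=1}^n\bigl(w_a^0+\xi_{b,a}\mathbf{1}_{I_a}(t)\bar w_a\bigr),\qquad0\leq t<\ell,
\]
where $\mathbf{1}_{I_a}$ is the indicator of $I_a$. Fix a block $b\geq1$ and a pair $(a,a')$, and condition on all variables other than $\eta=(\xi_{b,a},\xi_{b,a'})$. This determines whether $T\geq b\ell$ and, if so, the state $x(b\ell)$. Suppose that $T\geq b\ell$. We count the values of $\eta$ for which the run stops at a time $k=(b+1)\ell+s$, $0\leq s<\ell$, such that $(a,a')$ is leading at $s$.

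Let $y(b\ell)=x(b\ell)-r(b\ell)$ and $y(k+1)=Ay(k)+w(k)$. Since $u-u_r\in2\Ub$ and $k-b\ell<j$, stopping at $k$ implies $y(k)\in\QQ\oplus2\RR_j$, and hence $\|Gy(k)\|_\infty\leq2$. Moreover,
\[
Gy(k)=\tfrac1n\Phi_{aa'}(s)\eta+\psi(s),
\]
where $\psi$ does not depend on $\eta$. By \eqref{eq:inverse}, stopping at $k$ requires
\[
\|\eta-\chi(s)\|_\infty\leq1/q,\qquad\chi(s)=-n\Phi_{aa'}(s)^{-1}\psi(s).
\]
Half the grid spacing is $1/(q-1)>1/q$. Therefore $\eta$ is determined by the signs of $\chi_1(s)-\gamma$ and $\chi_2(s)-\gamma$, as $\gamma$ ranges over the $q-1$ midpoints of the grid.

Write $\chi_i=\Delta_i/\Delta$ by Cramer's rule, with $\Delta=\det\Phi_{aa'}$. Then $\eta$ is determined by the signs of the $2q-1$ functions $\Delta$ and $\Delta_i-\gamma\Delta$. Block $b+1$ splits into at most $2n+1$ intervals on which $w$ is constant. On each of them, the entries of $\psi$ and $\Phi_{aa'}$ are sampled members of $V$, so these $2q-1$ functions are sampled members of $V_2$. By Step~1, those which are not identically zero have fewer than $(2q-1)(n+1)^2$ zeros in total. Their signs are constant between consecutive zeros, so at most $4q(n+1)^2$ sign patterns occur on each interval.

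Thus at most $4q(n+1)^2(2n+1)$ of the $q^2$ values of $\eta$ are counted. Summing over at most $n^2$ pairs and using the choice of $q$ gives
\[
\Pr\bigl((b+1)\ell\leq T<(b+2)\ell\bigr)\leq\tfrac16\Pr(T\geq b\ell),\qquad b\geq1 .
\]
Since $T\geq N\geq2\ell$, this contradicts Lemma~\ref{lem:count}(i) for $\tau=\lfloor T/\ell\rfloor$ and $h=2$.
\end{proof}

If no direction is distinguished, the subspace can be removed. We say that the system has \emph{$\nu$ identical axes} if $A=I_\nu\otimes A_0$, $B=I_\nu\otimes B_0$, and the sets $\Wb$, $\Ub$, $\QQ$ are invariant under permuting the axes and under changing the sign of any one axis.

\begin{cor}\label{cor:axes}
Let Assumption~\ref{assum:slow} hold for a system with $\nu\geq2$ identical axes, and suppose that an $(N,\rho)$-interceptor exists. Then $\ZZ_j\subseteq\kappa'\DD_j$ for $2n\leq j\leq N$, where $\kappa'=2n\kappa+1$, and \eqref{eq:goal} holds with
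\[
\Gamma=3n(2n+1)+\kappa'\log_2N .
\]
\end{cor}
\begin{proof}
The sets $\ZZ_j$ and $\DD_j$ inherit the symmetries. The projection onto an axis is an average of sign changes, so it maps $\ZZ_j$ into itself and does not increase $|\cdot|_j$. Let $z'\in\ZZ_j$ be supported on one axis, and let $z''$ be its copy on another. By Theorem~\ref{thm:line}, they are within $\kappa$ of points $l',l''\in\LL_j$. Exchanging their roles if necessary, we have $l'=\theta l''$ with $|\theta|\leq1$. Hence
\[
|z''|_j=|z'|_j\leq|z'-\theta z''|_j\leq2\kappa .
\]
Summing over the axes proves the inclusion.

Now let $d(t)\in\Wb/\Gamma$. The disturbances $d(N-1-i)$ with $i<2n$ are treated one by one through Theorem~\ref{thm:main}(i), with total weight at most $3n(2n+1)/\Gamma$. The others are grouped according to $j\leq i<2j$, for $j=2n,4n,\ldots$ smaller than $N$. The terminal effect of a group is known at time $N-j$ and lies in $(\kappa'/\Gamma)\DD_j$. It can thus be brought into $(\kappa'/\Gamma)\QQ$ by inputs in $(\kappa'/\Gamma)\Ub$ applied during the last $j$ steps. There are at most $\log_2N$ groups, so the weights add up to at most one, and superposition gives \eqref{eq:goal}.
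\end{proof}

\section{Examples}\label{sec:examples}
This section shows that the linear factor in Theorem~\ref{thm:main} and the subspace in Theorem~\ref{thm:line} are both necessary. Throughout, $r(k)=0$, there are no state constraints, and distance is measured by the $\infty$-norm of the full state.

\subsection{Double Integrator}
For $\alpha,\bar u>0$, consider
\begin{equation}\label{eq:DI}
x_1(k+1)=x_1(k)+x_2(k)+w_1(k),\qquad x_2(k+1)=x_2(k)+u(k),
\end{equation}
with $|w_1(k)|\leq\alpha$ and $\UU(k)=\Ub=[-\bar u,\bar u]$. Assumption~\ref{assum:K} holds with $K=0$, and Assumption~\ref{assum:slow} holds as well.

\begin{thm}\label{thm:sharp}
For system \eqref{eq:DI}, any initial state and any $N\geq1$:
\begin{enumerate}
\item[(i)] an $(N,\rho)$-interceptor exists if $\rho>\alpha$, and does not exist if $\rho<\alpha$;
\item[(ii)] $\rho_N(\Wb/\Gamma)\geq N\alpha/\Gamma-\bar uN(N-1)/2$.
\end{enumerate}
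Consequently, already for $n=2$, the factor $\Gamma$ in Theorem~\ref{thm:main}(ii) cannot be replaced by any number smaller than $N$.
\end{thm}
\begin{proof}
(i) Choosing $w_1=\pm\alpha$ with the sign of $x_1+x_2$ keeps $|x_1(k)|\geq\alpha$ for all $k\geq1$. This excludes $\rho<\alpha$.

Let $\rho>\alpha$ and $h=\lceil2\rho/\bar u\rceil$. Steer the velocity, which is undisturbed, to $-\rho$ and hold it there. The position then decreases by at least $\rho-\alpha$ per step. Wait until $k\geq N$ and $x_1\leq-\rho-2\rho h$, and then steer the velocity to $\rho$ in $h$ steps. Each of these steps changes the position by less than $2\rho$, so the state arrives in the set
\begin{equation}\label{eq:ray}
\{x:\ x_1\leq-\rho,\ x_2=\rho\}.
\end{equation}
Apply $u=0$ from then on. The position increments lie in $[\rho-\alpha,\rho+\alpha]\subset(0,2\rho)$. Hence $x_1\geq-\rho$ after finitely many steps, and at the first such time $\|x\|_\infty\leq\rho$. The controller stops there.

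(ii) Apply the constant position disturbance $\alpha/\Gamma$. It contributes $N\alpha/\Gamma$ to $e_1(N)$, while the inputs contribute at most $\bar uN(N-1)/2$ in modulus.

Finally, if $\Gamma<N$, items (i) and (ii) contradict \eqref{eq:goal} for $\rho>\alpha$ close to $\alpha$ and $\bar u$ small.
\end{proof}

In this example $\ZZ_N$ contains $(N\alpha,0)$, whereas positions in $\DD_N$ are at most $\rho+\bar uN^2/2$ in modulus. Hence $\LL_j$ cannot be omitted from Theorem~\ref{thm:line}.

\begin{rem}
The controller aims at the convex set \eqref{eq:ray} and then crosses the target, so that the accumulated disturbance changes the arrival time instead of the final distance. A long wait is not essential. For $\rho=2\alpha$ and $x(0)=(-\rho-2\rho N,\rho)$, the last phase alone is an $(N,\rho)$-interceptor with $T\leq4N$.
\end{rem}

\subsection{Planar Double Integrator}
Set $\bar u=\alpha/N$. On one axis, Proposition~\ref{prop:fixed} and Theorem~\ref{thm:sharp} show that any final time fixed $N$ steps ahead gives a worst-case distance above $N\alpha/2$. With a free final time, the best achievable distance has infimum $\alpha$.

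Now take two copies of \eqref{eq:DI}, with independent inputs and disturbances. For any $(N,\rho)$-interceptor, Corollary~\ref{cor:axes} gives $j\alpha\leq\kappa'(\rho+\bar uj^2/2)$ for $8\leq j\leq N$. If $N\geq8\kappa'$, the choice $j=\lfloor N/\kappa'\rfloor$ yields
\[
\rho\geq\frac{j\alpha}{2\kappa'}\geq\frac{N\alpha}{4\kappa'^2}.
\]
In the plane, the worst-case distance thus grows at least linearly in $N$ for every controller and every stopping rule with $T\geq N$.

\section{Conclusions}\label{sec:conclusions}
The advantage of choosing the interception time online has been bounded over all causal controllers. For fixed state dimension and under Assumption~\ref{assum:K}, its worst-case size, measured by the scaling of the disturbance set, is of order exactly $N$. Under Assumption~\ref{assum:slow} it is confined to one direction per time scale, and it is at most logarithmic for two or more identical axes.

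The constants have not been optimized. The benchmark uses symmetric envelopes of the constraints, so the bounds may be loose when these are strongly asymmetric or time-varying. It remains open whether the linear bound holds without Assumption~\ref{assum:K} or with a constant independent of $n$, and whether the logarithm in Corollary~\ref{cor:axes} can be removed.

\end{document}
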